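\documentclass[12pt]{amsart}
\usepackage{times,amssymb}
\usepackage{hyperref}

\parskip=\smallskipamount

\newtheorem*{Thm*}{Theorem}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}

\theoremstyle{definition}
\newtheorem{Defn}[Thm]{Definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title[Uniform concentration of products of exponentials]{Products of exponentials of two non-negative operators concentrate uniformly \\ at the iterated logarithm rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

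\begin{abstract}
Let $A$ and $B$ be non-negative self-adjoint operators, possibly unbounded, and multiply $n$ copies of $e^{-A/n}$ and $n$ copies of $e^{-B/n}$ in some order. For most orders, the result is within $C\sqrt{\ln\ln n/n}$, in operator norm, of the exponential of a truncation of $-(A+B)$. Neither the constant nor the set of good orders depends on the operators, and no faster uniform rate is possible. If $A+B$ is self-adjoint, the distance to $e^{-(A+B)}$ itself is $O(1/\sqrt{n})$, with a Gaussian tail bound. This second result allows bounded perturbations and any fixed number of operators, and it contains the theorem of Anshelevich and Pritchett on matrices. The first result fails for a sufficiently large number of operators.
\end{abstract}

\maketitle

\section{Introduction.}

A product of exponentials depends on the order of its factors. For matrices, the Lie--Trotter formula says that the alternating product $(e^{A/n} e^{B/n})^n$ tends to $e^{A+B}$. Anshelevich and Pritchett discovered that almost any other order gives the same limit.

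\begin{Thm*}[\cite{AP}]
Fix complex square matrices $A$ and $B$. The fraction of the orderings of $n$ factors $e^{A/n}$ and $n$ factors $e^{B/n}$ whose product lies within $\sqrt{\ln n/n}$ of $e^{A+B}$ tends to $1$.
\end{Thm*}

Their estimates carry the factor $\norm{AB - BA} e^{\norm{A} + \norm{B}}$. So how large $n$ has to be depends on the matrices, and nothing can be concluded about unbounded operators. In this article we find the exact rate of concentration which holds \emph{for all pairs of non-negative operators at once}. As is customary for semigroups, we put a minus sign in the exponents. The norm of an operator is always the operator norm on a complex Hilbert space.

\begin{Defn}
Following \cite{AP}, let $\mc{W}_n$ consist of the words with $n$ letters $A$ and $n$ letters $B$, and let $\mc{W}_n^{(N)}$ consist of the words in which each of $N \geq 2$ letters $A_1, \ldots, A_N$ occurs $n$ times. If the letters of $w$ are $w[1], \ldots, w[m]$, and operators are substituted for them, write
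\[
F(w) = e^{-w[1]/n} e^{-w[2]/n} \cdots e^{-w[m]/n}.
\]
The \emph{truncation} of a self-adjoint operator $A \geq 0$ is $A^{(n)} = n (1 - e^{-A/n})$. For $w \in \mc{W}_n$, set
\[
\Delta(w) = \sup_{A, B} \norm{F(w) - e^{-(A^{(n)} + B^{(n)})}},
\]
where the supremum is over all pairs of non-negative self-adjoint operators, bounded or not, on all Hilbert spaces.
\end{Defn}

\begin{Thm}
\label{Thm:Main}
There are absolute constants $c, C > 0$ such that the proportion of words $w \in \mc{W}_n$ with
\[
c \sqrt{\frac{\ln \ln n}{n}} \leq \Delta(w) \leq C \sqrt{\frac{\ln \ln n}{n}}
\]
tends to $1$ as $n \rightarrow \infty$. For the lower bound, positive definite $2 \times 2$ matrices (depending on $w$) suffice. Moreover, for $n \geq 3$, $p_0 = 2.02$, and $w$ uniform in $\mc{W}_n$,
\[
\bigl( \Exp \, \Delta(w)^{p_0} \bigr)^{1/p_0} \leq C \sqrt{\frac{\ln \ln n}{n}}.
\]
\end{Thm}

For fixed bounded operators the truncation is harmless, since $\|A^{(n)} - A\| \leq \norm{A}^2/(2n)$. In a uniform statement it cannot be omitted, see Remark~\ref{Remark:Projections}. Under a standard assumption on the domains, both the truncation and the iterated logarithm go away.

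\begin{Thm}
\label{Thm:Sum}
Let $H_1, \ldots, H_N \geq 0$ be self-adjoint operators whose sum $H$ is self-adjoint on the intersection of their domains. Let $A_\alpha = H_\alpha + V_\alpha$, where the $V_\alpha$ are arbitrary bounded operators. Then for all $n \geq 1$ and $r > 0$, the proportion of words $w \in \mc{W}_n^{(N)}$ with
\[
\norm{F(w) - e^{-(A_1 + \ldots + A_N)}} \geq \frac{r}{\sqrt{n}}
\]
is at most $2 e^{-c r^2}$. Here $c > 0$ depends only on $N$, $a = \max_\alpha \norm{H_\alpha (1 + H)^{-1}}$, and $b = \max_\alpha \norm{V_\alpha}$.
\end{Thm}

The number $a$ is finite by the closed graph theorem. With all $H_\alpha = 0$ we get arbitrary complex matrices, and recover the theorem of \cite{AP}. But we may equally well take the non-negative Laplacian and the potential $1/\abs{x}$ on $L^2(\mathbb{R}^3)$.

For fixed matrices, the order $1/\sqrt{n}$ is not new: it can be extracted from the proof in \cite{AP}. For independent $d \times d$ factors, bounds of order $\sqrt{\ln d/n}$, with constants depending on the norms of the exponents, appear in \cite{KMS,HNTW,CHKT}, following \cite{HW}. Anshelevich and Nguyen \cite{AN} extended \cite{AP} to triangular arrays whose norms do not grow too fast, and Komagorov \cite{Komagorov} proved a strong law in norm for bounded random generators on any Banach space. Random product formulas for unbounded generators are known in the strong topology \cite{Kurtz,DS}. For random products of positive contractions, Derezi\'nski and Dong \cite{DD} give dimension-free bounds on the mean-square residual of a fixed vector. Finally, for the alternating word and $A, B \geq 0$, Kato \cite{Kato} proved strong convergence with no assumption on the domains, and norm convergence when $A + B$ is self-adjoint is the theorem of Ichinose and Tamura \cite{IT}, with the optimal rate $1/n$ found in \cite{ITTZ}. Corollary~\ref{Cor:Kato} and Theorem~\ref{Thm:Sum} are the versions of these two results for typical words.

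The method of \cite{AP} is to compare a word with the alternating one. This cannot give Theorem~\ref{Thm:Main}, because the alternating word is one of the exceptions to it. Instead, we expand the product around a power of the average factor, and dominate each term by the length of a random vector which depends only on the word. The resulting series converges because $\frac{1}{2} + \frac{2}{3} \ln 2 < 1$. Some restriction on the number of letters is unavoidable, as Proposition~\ref{Prop:Many} shows.

\section{Words and random signs.}

Below, $c$ and $C$ are positive constants which may change from line to line. Until Section~\ref{Sec:Several}, they depend only on $N$. For a random vector or operator $Y$, we write $\norm{Y}_p = (\Exp \norm{Y}^p)^{1/p}$. We also set $\ell(m) = \ln \ln (m + 15) \geq 1$.

An \emph{independent word} is a random word whose letters are independent and uniform on the alphabet. It will be enough to study such words.

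\begin{Lemma}
\label{Lemma:Halves}
Let $w$ be uniform in $\mc{W}_n^{(N)}$, and cut it into two halves, of lengths $\lfloor Nn/2 \rfloor$ and $\lceil Nn/2 \rceil$. The law of each half is at most $C$ times the law of an independent word.
\end{Lemma}

\begin{proof}
The word $w$ is an independent word conditioned to lie in $\mc{W}_n^{(N)}$. By Stirling's formula, this event has probability at least $c n^{-(N-1)/2}$. Once one half is given, the event prescribes the letter counts in the other half. The largest multinomial coefficients are the central ones, so its conditional probability is at most $C n^{-(N-1)/2}$.
\end{proof}

In the rest of this section $N = 2$, and we encode an independent word by independent uniform signs $\xi_1, \xi_2, \ldots$, with $+1$ for $A$. For $0 \leq \lambda \leq 1$ and $i \geq 0$, denote
\[
h(\lambda) = \frac{1 - \lambda}{2 - \lambda}, \qquad \varphi_i(\lambda) = \sqrt{1 - \lambda^2} \, \lambda^i, \qquad \gamma_i(\lambda) = \sqrt{h(\lambda)} \, \varphi_i(\lambda).
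\]
The next lemma places the curve $\gamma = (\gamma_i)_{i \geq 0}$ inside an ellipsoid whose squared semi-axes add up to less than $1$.

\begin{Lemma}
\label{Lemma:Ellipsoid}
There are vectors $q_0, q_1, \ldots$ in a Hilbert space such that
\[
\sum_{i \geq 0} \norm{q_i}^2 \leq \theta := \frac{1}{2} + \frac{2}{3} \ln 2 < 0.963,
\]
and for every finite sequence of complex numbers $c_i$,
\[
\sup_{0 \leq \lambda \leq 1} \Bigl| \sum_i c_i \gamma_i(\lambda) \Bigr| \leq \Bigl\| \sum_i c_i q_i \Bigr\|.
\]
\end{Lemma}

\begin{proof}
For $\lambda < 1$, regard $\varphi(\lambda)$ and $\gamma(\lambda)$ as square-summable sequences. Summing a geometric series,
\[
\ip{\varphi(\tanh u)}{\varphi(\tanh v)} = \frac{1}{\cosh(u - v)}.
\]
So $\norm{\varphi} = 1$ and $\norm{\varphi'(\lambda)} = 1/(1 - \lambda^2)$. Consequently $\norm{\gamma}^2 = h$, and
\[
\int_0^1 \norm{\gamma} \norm{\gamma'} \leq \frac{1}{2} \int_0^1 \abs{h'} + \int_0^1 \frac{d\lambda}{(2 - \lambda)(1 + \lambda)} = \frac{1}{4} + \frac{2}{3} \ln 2.
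\]
Let $\omega = \norm{\gamma'}/\norm{\gamma}$, which is positive on $[0,1)$, and define
\[
q_i = \frac{1}{\sqrt{2}} \left( \gamma_i(0), \ \omega^{1/2} \gamma_i, \ \omega^{-1/2} \gamma_i' \right) \in \mathbb{C} \oplus L^2[0,1] \oplus L^2[0,1].
\]
Then $\sum \norm{q_i}^2 = \frac{1}{2} h(0) + \int_0^1 \norm{\gamma} \norm{\gamma'} \leq \theta$. The function $f = \sum c_i \gamma_i$ is smooth and vanishes at $1$. Integrating $(\abs{f}^2)'$ from each endpoint to $\lambda$, and averaging the two results,
\[
\begin{split}
\abs{f(\lambda)}^2 & \leq \frac{1}{2} \abs{f(0)}^2 + \int_0^1 \abs{f} \abs{f'} \\
& \leq \frac{1}{2} \abs{f(0)}^2 + \frac{1}{2} \int_0^1 \left( \omega \abs{f}^2 + \omega^{-1} \abs{f'}^2 \right) = \Bigl\| \sum_i c_i q_i \Bigr\|^2. \qedhere
\end{split}
\]
\end{proof}

We now introduce the statistic of a word which will control all the operator products.

\begin{Defn}
For $1 \leq j \leq t$, let $\Psi^{(0)}_{j,t} = 1$, and for $r \geq 1$ let
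\[
\Psi^{(r)}_{j,t} = \sum_{j < k_1 < \ldots < k_r \leq t} \xi_{k_1} \cdots \xi_{k_r} \ q_{k_1 - j - 1} \otimes q_{k_2 - k_1 - 1} \otimes \cdots \otimes q_{k_r - k_{r-1} - 1},
\]
a vector in the Hilbert space tensor product. Set
\[
Y_t^{(r)} = \sup_{0 \leq \lambda \leq 1} \Bigl\| \sum_{j=1}^t \varphi_{j-1}(\lambda) \, \xi_j \Psi^{(r)}_{j,t} \Bigr\|, \qquad g_t = \sum_{r \geq 0} Y_t^{(r)}.
\]
\end{Defn}

\begin{Prop}
\label{Prop:LIL}
There is a constant $C$ such that $\norm{g_t}_{p_0} \leq C \sqrt{\ell(t)}$ for all $t$, and
\[
\Bigl\| \Bigl( g_t/\sqrt{\ell(t)} - C \Bigr)_+ \Bigr\|_2 \rightarrow 0 \quad \text{as } t \rightarrow \infty.
\]
\end{Prop}

\begin{proof}
Fix $r$ and drop it from the notation; no constant will depend on it. Let $p_1 = 2.03$ and $\kappa = \sqrt{(p_1 - 1) \theta} < 1$. Distinct products of signs are orthonormal, so $\norm{\Psi_{j,t}}_2^2 \leq \theta^r$. By Bonami's inequality \cite{Bonami}, a homogeneous multilinear polynomial $\Psi$ of degree $r$ in the signs satisfies $\norm{\Psi}_{p_1} \leq (p_1 - 1)^{r/2} \norm{\Psi}_2$. (Vector coefficients are allowed, since the noise operator is positivity preserving.) As $\Psi_{j,t}$ is a martingale in $t$, Doob's inequality gives
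\[
\norm{\Psi_j^*}_{p_1} \leq 2 \kappa^r, \quad \text{where } \Psi_j^* = \sup_{t \geq j} \norm{\Psi_{j,t}}.
\]
The variable $\Psi_j^*$ is a fixed function of $(\xi_{j+1}, \xi_{j+2}, \ldots)$, so these variables form a stationary ergodic sequence. Put $\sigma_k^2 = \kappa^{2r} + \frac{1}{k} \sum_{j \leq k} (\Psi_j^*)^2$. By Birkhoff's theorem, and the boundedness of the ergodic maximal function on $L^{p_1/2}$ (see Chapter 1 of \cite{Krengel}),
\begin{equation}
\label{Eq:Ergodic}
\lim_k \sigma_k < 3 \kappa^r \text{ almost surely}, \qquad \bigl\| \sup_k \sigma_k \bigr\|_{p_1} \leq C \kappa^r.
\end{equation}

Next, fix $t$. For $k \leq t$, let $S_k = \sum_{j \leq k} \xi_j \Psi_{j,t}$ and $b_k^2 = \sum_{j \leq k} \norm{\Psi_{j,t}}^2$. We estimate $S_k$ by combining the hyperbolic cosine argument of \cite{Pinelis} with the method of mixtures of \cite{PKL}. The function $\cosh \sqrt{s}$ is convex, so for vectors $x, y$ in a Hilbert space,
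\[
\tfrac{1}{2} \bigl( \cosh \norm{x + y} + \cosh \norm{x - y} \bigr) \leq \cosh \norm{x} \cosh \norm{y} \leq e^{\norm{y}^2/2} \cosh \norm{x}.
\]
The vector $\Psi_{j,t}$ does not involve $\xi_1, \ldots, \xi_j$. Averaging over $\xi_1$, then $\xi_2$, and so on, we obtain
\[
\Exp \left[ \cosh (\eta \norm{S_k}) \, e^{-\eta^2 b_k^2/2} \right] \leq 1
\]
for all real $\eta$. Let $v^2 = k \kappa^{2r} \geq \Exp \, b_k^2$, and integrate over a centered Gaussian $\eta$ of variance $v^{-2}$. The result is
\[
\Exp \Biggl[ \frac{v}{\sqrt{b_k^2 + v^2}} \, e^{a_k^2/2} \Biggr] \leq 1, \quad \text{where } a_k = \frac{\norm{S_k}}{\sqrt{b_k^2 + v^2}}.
\]
By the Cauchy--Schwarz inequality, $\Exp \, e^{a_k^2/4} \leq (\Exp \sqrt{1 + b_k^2/v^2})^{1/2} \leq 2$. Thus
\[
\norm{S_k} \leq a_k \sigma_k \sqrt{k}, \qquad \norm{a_k}_\nu \leq C \sqrt{\nu} \quad \text{for all } \nu \geq 1.
\]

It remains to take the supremum over $\lambda$, and we may assume $\lambda < 1$. Summing by parts,
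\[
\sum_{j=1}^t \varphi_{j-1}(\lambda) \, \xi_j \Psi_{j,t} = \sum_{k=1}^t \pi_k \frac{S_k}{\sqrt{k}},
\]
where $\pi_k = (1 - \lambda) \varphi_{k-1}(\lambda) \sqrt{k} \leq C/k$ for $k < t$, and $\pi_t = \varphi_{t-1}(\lambda) \sqrt{t}$. If $\Gamma$ is a geometric random variable with mean $1/(1 - \lambda)$, then
\[
\sum_k \pi_k = \sqrt{1 - \lambda^2} \ \Exp \sqrt{\min(\Gamma, t)} \leq \sqrt{2}.
\]
So by H\"older's inequality, for every $\lambda$,
\[
\sum_k \pi_k a_k \leq C a^*, \quad \text{where } a^* = \Bigl( a_t^\nu + \sum_{k < t} \frac{a_k^\nu}{k} \Bigr)^{1/\nu}.
\]
Choose $\nu = \ell(t) \, (1/p_0 - 1/p_1)^{-1}$. Then $\norm{a^*}_\nu \leq C \sqrt{\nu} (2 + \ln t)^{1/\nu} \leq C \sqrt{\ell(t)}$. Since $Y_t \leq C a^* \sup_k \sigma_k$, H\"older's inequality and \eqref{Eq:Ergodic} give
\begin{equation}
\label{Eq:One-degree}
\bigl\| Y_t^{(r)} \bigr\|_{p_0} \leq C \kappa^r \sqrt{\ell(t)}.
\end{equation}
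Summing over $r$ proves the first claim.

For the second, by \eqref{Eq:Ergodic} there is an almost surely finite $k_*$, not depending on $t$, such that $\sigma_k \leq 3 \kappa^r$ for $k > k_*$. Hence
\[
Y_t \leq \sqrt{2} \sum_{j \leq k_*} \Psi_j^* + C \kappa^r a^*.
\]
Also $\Prob(a^* > 2 \norm{a^*}_\nu) \leq 2^{-\nu} \rightarrow 0$. So for a suitable $C$, the variable $(Y_t^{(r)}/\sqrt{\ell(t)} - C \kappa^r)_+$ tends to $0$ in probability. By \eqref{Eq:One-degree} and $p_0 > 2$, it also tends to $0$ in $L^2$, and we may sum over $r$ by dominated convergence.
\end{proof}

\section{Operator estimates.}

Let $T_1, \ldots, T_N$ be positive contractions, that is, $0 \leq T_\alpha \leq 1$. Given a word, let $X_k = T_\alpha$ if its $k$'th letter is the $\alpha$'th letter of the alphabet. Denote
\[
M = \frac{1}{N} \sum_\alpha T_\alpha, \qquad K = 1 - M, \qquad W_t = X_t \cdots X_1, \qquad E_t = W_t - M^t,
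\]
with $W_0 = 1$. Reversing the order of the factors replaces $W_t$ by its adjoint. In particular, for an independent word, $E_t^*$ has the same law as $E_t$.

We record three elementary facts. By the spectral theorem and the inequality $0 \leq e^{-ts} - (1-s)^t \leq t s^2 e^{-ts}$ for $s \in [0,1]$,
\begin{equation}
\label{Eq:Power}
\norm{M^t - e^{-tK}} \leq 1/t.
\end{equation}
By telescoping,
\begin{equation}
\label{Eq:Telescope}
E_t = \sum_{k=1}^t M^{t-k} (X_k - M) W_{k-1}.
\end{equation}
Finally, for a unit vector $x$, let $x_k = W_k x$ and $d_k = \norm{x_{k-1}}^2 - \norm{x_k}^2$. Since $(1 - X_k)^2 \leq 1 - X_k \leq 1 - X_k^2$,
\begin{equation}
\label{Eq:Energy}
\norm{x_k - x_{k-1}}^2 \leq \bigl\| (1 - X_k)^{1/2} x_{k-1} \bigr\|^2 \leq d_k, \qquad \sum_k d_k \leq 1.
\end{equation}

The next lemma says that it suffices to estimate the error after it has been smoothed by a power of $M$.

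\begin{Lemma}
\label{Lemma:Smoothing}
For an independent word of length $m$, denote $E_t' = X_{t+1} \cdots X_m - M^{m-t}$. Outside a set of words of probability at most $C e^{-cm}$, for all positive contractions $T_\alpha$ and all integers $L \geq 1$,
\[
\norm{E_m} \leq \frac{C L}{m} + \frac{C}{m} \sum_{\frac{m}{3} \leq t \leq \frac{2m}{3}} \Bigl( \norm{M^{m-t} E_t} + \norm{M^t E_t'} + \norm{M^L E_t} \norm{M^L E_t'} \Bigr).
\]
\end{Lemma}

\begin{proof}
We may assume that $m$ is large. Call $t \in [m/3, 2m/3]$ \emph{good} if every letter occurs in positions $t - N + 1, \ldots, t$, and also in positions $t+1, \ldots, t+N$. Applying Hoeffding's inequality to disjoint windows of length $2N$, we see that there are at least $cm$ good times, except with probability $C e^{-cm}$.

Let $x, y$ be unit vectors. By \eqref{Eq:Energy}, $\|(1 - X_k)^{1/2} x_t\| \leq \sum_{j=t+1}^k \sqrt{d_j}$ for $k > t$. So if $t$ is good, $\ip{K x_t}{x_t} \leq N \sum_{j=t+1}^{t+N} d_j$, and these numbers add up to at most $N^2$. Also $\sum_t \|K^{1/2} M^t x\|^2 \leq 1$. Therefore
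\[
\sum_{t \text{ good}} \bigl\| K^{1/2} E_t x \bigr\|^2 \leq (N+1)^2.
\]
Reading the word backwards gives the same bound for $E_t' y$. For each $t$, we have $W_m = (M^{m-t} + E_t')^* (M^t + E_t)$, and so
\[
\begin{split}
\ip{E_m x}{y} & = \ip{M^{m-t} E_t x}{y} + \ip{x}{M^t E_t' y} \\
&\quad + \ip{M^L E_t x}{M^L E_t' y} + \ip{(1 - M^{2L}) E_t x}{E_t' y}.
\end{split}
\]
Since $0 \leq 1 - M^{2L} \leq 2 L K$, the absolute values of the last term add up, over good $t$, to at most $2 L (N+1)^2$. Now average the identity over good $t$.
\end{proof}

For the rest of this section $N = 2$, so that $X_k = M + \xi_k D$ with $D = \frac{1}{2}(T_1 - T_2)$.

\begin{Lemma}
\label{Lemma:Factor}
There is a contraction $Q$ such that $D = h(M)^{1/2} \, Q \, (1 - M^2)^{1/2}$.
\end{Lemma}

\begin{proof}
From $T_\alpha \leq 1$ we get $-K \leq D \leq K$, and so $\abs{\ip{Dx}{y}} \leq \|K^{1/2} x\| \|K^{1/2} y\|$. Averaging the inequalities $T_\alpha^2 \leq T_\alpha$ gives $D^2 \leq M K$. Split $y$ into $y_1 = (1+K)^{-1} y$ and $y_2 = K (1+K)^{-1} y$, and use one bound for each part:
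\[
\begin{split}
\abs{\ip{Dx}{y}} & \leq \|K^{1/2} x\| \|K^{1/2} y_1\| + \|(MK)^{1/2} x\| \norm{y_2} \\
& \leq \ip{(K + MK) x}{x}^{1/2} \ip{K (1 + K)^{-1} y}{y}^{1/2} \\
& = \bigl\| (1 - M^2)^{1/2} x \bigr\| \, \bigl\| h(M)^{1/2} y \bigr\|.
\end{split}
\]
The Riesz representation theorem, applied on the closures of the ranges of these two square roots, produces $Q$.
\end{proof}

\begin{Prop}
\label{Prop:Domination}
For every word, every pair of positive contractions, and all $t, L \geq 1$,
\[
\norm{M^L E_t} \leq \frac{G_{t,L}}{\sqrt{L}}, \quad \text{where } G_{t,L} = g_t + \sum_{j < t} \frac{\sqrt{L}}{(L + t - j - 1)^{3/2}} \, g_j.
\]
The coefficients of $g_1, \ldots, g_t$ in $G_{t,L}$ add up to at most $4$.
\end{Prop}

\begin{proof}
Let $Z_k = \xi_k (1 - M^2)^{1/2} W_{k-1}$. We first show that
\begin{equation}
\label{Eq:Z}
\norm{Z_1 + \ldots + Z_t} \leq g_t.
\end{equation}
By \eqref{Eq:Telescope} and Lemma~\ref{Lemma:Factor},
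\[
Z_k = \xi_k \varphi_{k-1}(M) + \xi_k \sum_{j < k} \gamma_{k-j-1}(M) \, Q Z_j.
\]
Iterating, $Z_1 + \ldots + Z_t$ is the sum over $r \geq 0$ of the operators
\[
\Pi_r = \sum_{1 \leq k_0 < \ldots < k_r \leq t} \xi_{k_0} \cdots \xi_{k_r} \ \gamma_{i_r}(M) Q \cdots \gamma_{i_1}(M) Q \, \varphi_{k_0 - 1}(M),
\]
where $i_s = k_s - k_{s-1} - 1$. Let $v_i$ be finitely many vectors in the tensor product of our Hilbert space with any other. Then
\[
\Bigl\| \sum_i (\gamma_i(M) Q \otimes 1) v_i \Bigr\| \leq \Bigl\| \sum_i (Q \otimes 1) v_i \otimes q_i \Bigr\| \leq \Bigl\| \sum_i v_i \otimes q_i \Bigr\|.
\]
To see the first inequality, represent $M$ as a multiplication operator, choose an orthonormal basis in the second factor, and apply Lemma~\ref{Lemma:Ellipsoid} at each point and in each coordinate. Now index the sum $\Pi_r x$ by $k_0, i_1, \ldots, i_r$, and use this estimate for $i_r$, then for $i_{r-1}$, and so on. Each step exchanges one factor $\gamma_i(M) Q$ for a tensor factor $q_i$. After $r$ steps,
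\[
\norm{\Pi_r x} \leq \Bigl\| \sum_{j=1}^t \varphi_{j-1}(M) x \otimes \xi_j \Psi^{(r)}_{j,t} \Bigr\| \leq Y_t^{(r)} \norm{x},
\]
where the last inequality is again the spectral theorem. This proves \eqref{Eq:Z}.

With $f_i(\lambda) = \lambda^i \sqrt{h(\lambda)}$, equation~\eqref{Eq:Telescope} also gives
\[
M^L E_t = \sum_{k=1}^t f_{L+t-k}(M) \, Q Z_k.
\]
Since $h(\lambda) \leq 1 - \lambda$, we have $\abs{f_i} \leq i^{-1/2}$ and $\abs{f_i - f_{i+1}} \leq i^{-3/2}$ on $[0,1]$. The estimate follows from \eqref{Eq:Z} by summation by parts, and the last claim from $\sum_{i \geq L} i^{-3/2} \leq 3 L^{-1/2}$.
\end{proof}

\section{The main result.}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}, upper bounds]
For an independent word of length $m$, let $\delta_m \leq 2$ be the supremum of $\norm{E_m}$ over all pairs of positive contractions. Denote $\widehat{G}_{t,L} = G_{t,L}/\sqrt{\ell(m)}$, and let $\widehat{G}'_{t,L}$ be the quantity $\widehat{G}_{m-t,L}$ computed from the signs $\xi_m, \ldots, \xi_{t+1}$. Apply Lemma~\ref{Lemma:Smoothing} with $L = \lceil \sqrt{m \ell(m)} \rceil$, and then Proposition~\ref{Prop:Domination}. Except with probability $C e^{-cm}$,
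\[
\sqrt{\frac{m}{\ell(m)}} \, \delta_m \leq C + \frac{C}{m} \sum_{\frac{m}{3} \leq t \leq \frac{2m}{3}} \Bigl( \widehat{G}_{t,m-t} + \widehat{G}'_{t,t} + \widehat{G}_{t,L} \widehat{G}'_{t,L} \Bigr).
\]
The two factors in each product are independent. By Proposition~\ref{Prop:LIL}, each $\widehat{G}$ and $\widehat{G}'$ has $L^{p_0}$ norm at most $C$. The same proposition shows that
\[
\max_{j \leq m} \Bigl\| \Bigl( g_j/\sqrt{\ell(m)} - C \Bigr)_+ \Bigr\|_2 \rightarrow 0,
\]
since each individual $g_j$ is bounded and $\ell(m)$ increases to infinity. So the excess of each $\widehat{G}$ and $\widehat{G}'$ over $4C$ tends to $0$ in $L^2$, uniformly in the indices. We conclude that, for a larger $C$,
\begin{equation}
\label{Eq:Independent}
\norm{\delta_m}_{p_0} \leq C \sqrt{\frac{\ell(m)}{m}}, \qquad \Prob \left( \delta_m > C \sqrt{\frac{\ell(m)}{m}} \right) \rightarrow 0.
\end{equation}

Now let $w \in \mc{W}_n$ have halves $w'$ and $w''$, and take $T_1 = e^{-A/n}$, $T_2 = e^{-B/n}$. Then $A^{(n)} + B^{(n)} = 2nK$. All the factors are contractions, so by \eqref{Eq:Power},
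\[
\Delta(w) \leq \delta_n(w') + \delta_n(w'') + \frac{1}{2n}.
\]
Both upper bounds follow from \eqref{Eq:Independent} and Lemma~\ref{Lemma:Halves}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}, lower bound]
Let $m = 2n$ and $\ell = \ell(m)$, and let $\xi_j$ be the signs of a uniform word in $\mc{W}_n$. For $2 \leq L \leq \sqrt{m}$, put $\rho = 1 - 1/L$ and $s_k = \sum_{j \leq k} \xi_j \rho^{j-1}$. We claim that with probability tending to $1$, there is such an $L$ with
\begin{equation}
\label{Eq:Scale}
s_m \geq \tfrac{1}{3} \sqrt{L \ell}, \qquad \max_{k \leq m} \abs{s_k} \leq 3 \sqrt{L \ell}.
\end{equation}

The terms with $j > n$ contribute at most $L \rho^n = o(1)$, and by Lemma~\ref{Lemma:Halves} we may treat the first $n$ signs as independent. By the law of the iterated logarithm, with probability tending to $1$ we have $\abs{\xi_1 + \ldots + \xi_k} \leq 2 \sqrt{k \ell}$ for all $k \leq n$. Summing by parts as in Proposition~\ref{Prop:LIL}, we get $\abs{s_k} \leq 2 \sqrt{\min(k, L) \, \ell}$ for all $k \leq n$ and all $L$. This gives the second inequality in \eqref{Eq:Scale}.

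For the first, let $J = \lceil \ln^2 m \rceil$, and let $L$ run over those of $J^2, J^4, J^6, \ldots$ which are at most $\sqrt{m}$. There are at least $c \ln m/\ell$ of them. The sums $\zeta_L = s_{LJ} - s_{L/J}$ involve disjoint sets of signs, and have variance $(\frac{1}{2} + o(1)) L$. By the Berry--Esseen theorem, for large $m$,
\[
\Prob \left( \zeta_L \geq \tfrac{1}{2} \sqrt{L \ell} \right) \geq \frac{1}{\sqrt{2 \pi}} \int_{\sqrt{\ell}}^\infty e^{-u^2/2} \,du - \frac{C}{\sqrt{L}} \geq (\ln m)^{-2/3}.
\]
By independence, with probability tending to $1$ this event occurs for some $L$. Since $\abs{s_m - \zeta_L} \leq 2 \sqrt{L \ell/J} + L e^{-J} = o(\sqrt{L \ell})$, the claim follows.

Given $L$ as in \eqref{Eq:Scale}, let $\mu = 1 - 1/m$, $d = 1/(10 \sqrt{mL})$, and
\[
T_1 = \mu \begin{pmatrix} 1 & d \\ d & \rho \end{pmatrix}, \qquad T_2 = \mu \begin{pmatrix} 1 & -d \\ -d & \rho \end{pmatrix}.
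\]
Both $T_\alpha$ and $1 - T_\alpha$ have positive diagonal entries and determinant. So $T_1 = e^{-A/n}$ and $T_2 = e^{-B/n}$ for positive definite $A, B$. Write the second column of $W_k$ as $\mu^k (x_k, y_k)$. Then $x_0 = 0$, $y_0 = 1$, and
\[
x_k = x_{k-1} + \xi_k d \, y_{k-1}, \qquad y_k = \rho y_{k-1} + \xi_k d \, x_{k-1}.
\]
With $x^* = \max_{k \leq m} \abs{x_k}$, the second recursion gives $|y_k - \rho^k| \leq d L x^*$, and then the first gives
\[
\abs{x_k - d s_k} \leq m d^2 L x^* = x^*/100.
\]
By \eqref{Eq:Scale}, $x^* \leq 4 d \sqrt{L \ell}$, and so $x_m \geq \frac{1}{4} d \sqrt{L \ell} = \frac{1}{40} \sqrt{\ell/m}$. On the other hand, $A^{(n)} + B^{(n)} = mK$ is diagonal. Since $F(w) = W_m^*$, we get $\Delta(w) \geq \mu^m x_m \geq \frac{1}{160} \sqrt{\ell/m}$.
\end{proof}

Because $p_0 > 2$, we also obtain an almost sure statement. Recall that the \emph{form sum} $A \dotplus B$ is the self-adjoint operator associated with the form $\|A^{1/2} x\|^2 + \|B^{1/2} x\|^2$. It acts in the closure of the domain of this form, and its resolvent and exponential are extended by zero on the orthogonal complement.

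\begin{Cor}
\label{Cor:Kato}
For each $n$, let $w_n$ be uniform in $\mc{W}_n$. Almost surely, the sequence $(w_n)$ has the following property: for every pair of non-negative self-adjoint operators,
\[
F(w_n) \rightarrow e^{-(A \dotplus B)}
\]
in the strong operator topology.
\end{Cor}

\begin{proof}
By Theorem~\ref{Thm:Main} and Markov's inequality, $\sum_n \Prob(\Delta(w_n) > \eps) < \infty$ for every $\eps > 0$. So by the Borel--Cantelli lemma, $\Delta(w_n) \rightarrow 0$ almost surely.

The rest is a known argument, compare \cite{Kato,Lapidus}. The forms of $A^{(n)} + B^{(n)}$ increase to the form of $A \dotplus B$. For an increasing sequence of closed non-negative forms, the resolvents converge strongly to the resolvent of the limit, even if the limit is not densely defined \cite{Simon}. Since $e^{-s}$ is a continuous function of $(1+s)^{-1} \in [0,1]$ vanishing at $0$, the exponentials converge strongly as well.
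\end{proof}

\begin{Remark}
\label{Remark:Projections}
Let $P_1, P_2$ be the projections onto two lines in the plane at the angle $1/\sqrt{n}$. Take $A = s(1 - P_1)$, $B = s(1 - P_2)$, and let $s \rightarrow \infty$ and then $n \rightarrow \infty$. The norms of
\[
e^{-(A^{(n)} + B^{(n)})}, \qquad \left( e^{-A/n} e^{-B/n} \right)^n, \qquad e^{-(A+B)}
\]
tend to $e^{-1/2}$, $e^{-1}$, and $0$, respectively. So neither of the last two operators can replace the first one in Theorem~\ref{Thm:Main}. In particular, $\Delta(ABAB \ldots AB)$ does not tend to zero.
\end{Remark}

\section{The case of several operators.}
\label{Sec:Several}

We first prove Theorem~\ref{Thm:Sum}. Throughout its proof we assume its hypotheses, and constants may depend on $N$, $a$, and $b$. We use the notation of Section 3 with $T_\alpha = e^{-H_\alpha/n}$, and set $D_\alpha = T_\alpha - M$. The first lemma follows the resolvent method of \cite{IT,ITTZ}.

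\begin{Lemma}
\label{Lemma:Resolvent}
For $1 \leq i \leq 2Nn$,
\[
\norm{M^i D_\alpha} \leq \frac{C}{i}, \qquad \norm{M^i K D_\alpha} \leq \frac{C}{i^2}, \qquad \norm{M^i - e^{-\frac{i}{Nn} H}} \leq \frac{C}{i}.
\]
\end{Lemma}

\begin{proof}
Let $\widetilde{H} = \sum_\alpha H_\alpha^{(n)} = NnK$, $\widetilde{R} = (1 + \widetilde{H})^{-1}$, and $R = (1+H)^{-1}$. The function $\psi(s) = (1 - e^{-s})^{-1} - s^{-1}$ takes values in $[0,1]$ for $s \geq 0$, and $s - (1 - e^{-s}) = (1 - e^{-s}) \psi(s) s$. Therefore
\begin{equation}
\label{Eq:Resolvent}
\widetilde{R} - R = \widetilde{R} (H - \widetilde{H}) R = \frac{1}{n} \sum_\beta \widetilde{R} \, H_\beta^{(n)} \psi(H_\beta/n) H_\beta R.
\end{equation}
Since $0 \leq H_\alpha^{(n)} \leq n$ and $H_\alpha^{(n)} \leq \widetilde{H}$, we have $\|H_\alpha^{(n)} \widetilde{R} H_\beta^{(n)}\| \leq n$. Multiplying \eqref{Eq:Resolvent} by $H_\alpha^{(n)}$ on the left gives $\|H_\alpha^{(n)} \widetilde{R}\| \leq (N+1) a$. The adjoint of this bound, used in \eqref{Eq:Resolvent} and in $D_\alpha = K - H_\alpha^{(n)}/n$, yields
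\[
\|\widetilde{R} - R\| \leq C/n, \qquad \|\widetilde{R} D_\alpha\| \leq C/n.
\]
The first two claims follow from $D_\alpha = (1 + NnK) \widetilde{R} D_\alpha$, since $\norm{M^i K} \leq 1/i$ and $\norm{M^i K^2} \leq 1/i^2$.

For the third, note that
\[
(z + \widetilde{H})^{-1} - (z + H)^{-1} = (1 + \widetilde{H})(z + \widetilde{H})^{-1} \, (\widetilde{R} - R) \, (1 + H)(z + H)^{-1}
\]
has norm at most $C/n$ if $\abs{z} \geq 1/2$ and $\abs{\arg z} \leq 3\pi/4$. For $0 < t \leq 2$, integrate it against $e^{tz}$ over the boundary of the region $\abs{z} \geq 1/t$, $\abs{\arg z} \leq 3\pi/4$. By Cauchy's formula, $\|e^{-t \widetilde{H}} - e^{-tH}\| \leq C/(nt)$. Take $t = i/(Nn)$ and use \eqref{Eq:Power}.
\end{proof}

\begin{Prop}
\label{Prop:Bootstrap}
For an independent word, $\norm{E_m}_p \leq C \sqrt{p/m}$ for all $1 \leq m \leq Nn$ and $p \geq 2$.
\end{Prop}

\begin{proof}
All lengths in this proof are at most $Nn$. Let $\xi_k^\alpha$ be the indicator that the $k$'th letter is $A_\alpha$, minus $1/N$. Then $X_k - M = \sum_\alpha \xi_k^\alpha D_\alpha$. Denote
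\[
s_t = \max_\alpha \max_{j \leq t} \Bigl\| \sum_{k=1}^j \xi_k^\alpha W_{k-1} \Bigr\|_p \leq t.
\]
Summing by parts in \eqref{Eq:Telescope} and using Lemma~\ref{Lemma:Resolvent},
\begin{equation}
\label{Eq:Smoothed}
\norm{E_t M^L}_p = \norm{M^L E_t}_p \leq C s_t/L.
\end{equation}
So by Lemma~\ref{Lemma:Smoothing} and independence, for $1 \leq L \leq m$,
\[
\norm{E_m}_p \leq C \left( \frac{L}{m} + \frac{s_m}{m} + \frac{s_m^2}{L^2} + e^{-cm/p} \right).
\]
For $\nu = 1/6$ or $1/2$, the choice $L = \lceil m (p/m)^{2\nu/3} \rceil$ shows that
\begin{equation}
\label{Eq:Implication}
s_m \leq C m (p/m)^\nu \quad \text{implies} \quad \norm{E_m}_p \leq C (p/m)^{2\nu/3}.
\end{equation}
(For $m < p$ the conclusion is trivial.)

We start with a rough bound on $s_t$. Cut $\{1, \ldots, t\}$ into blocks of length $\lceil t^{1/3} \rceil$, the last one possibly shorter. For a unit vector $x$, \eqref{Eq:Energy} gives $\sum_{k \leq t} \norm{x_k - x_{k-1}} \leq \sqrt{t}$. Freezing $x_{k-1}$ at the start of each block, we get
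\[
\Bigl\| \sum_{k=1}^t \xi_k^\alpha W_{k-1} \Bigr\| \leq \lceil t^{1/3} \rceil \sqrt{t} + \sum_{\text{blocks } I} \Bigl| \sum_{k \in I} \xi_k^\alpha \Bigr|.
\]
The last sum has mean at most $C t^{5/6}$, and changes by at most $1$ when one letter is changed. By the bounded differences inequality, $s_t \leq C (t^{5/6} + \sqrt{pt})$. Together with $s_t \leq t$, this gives $s_t \leq C t (p/t)^{1/6}$. By \eqref{Eq:Implication},
\begin{equation}
\label{Eq:Rough}
\norm{E_m}_p \leq C (p/m)^{1/9}.
\end{equation}

Next we improve the bound on $s_t$. Let $t \geq J \geq 3$ and $L = \lceil t/J \rceil$. For $k \leq t$, write $k - 1 = uL + i$ with $0 \leq i < L$ and $0 \leq u < J$. Let $W_i^{u}$ and $E_i^{u}$ be built from the letters after position $uL$. Then
\[
W_{k-1} = M^{k-1} + E_i^{u} M^{uL} + W_i^{u} E_{uL}.
\]
In the sum defining $s_t$, the indices with $u = 0$ contribute at most $s_L$. For the other indices we estimate the three terms separately.
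\begin{itemize}
\item
By the spectral theorem and summation by parts, the first terms add up to an operator of norm at most $\max_{j \leq t} |\sum_{L < k \leq j} \xi_k^\alpha|$. By the inequalities of Doob and Hoeffding, this has $L^p$ norm at most $C \sqrt{pt}$.
\item
By \eqref{Eq:Smoothed}, the second terms contribute at most $C s_L/u$ for each $u$.
\item
By independence, the third terms contribute at most $s_L \norm{E_{uL}}_p$ for each $u$.
\end{itemize}
Using \eqref{Eq:Rough}, we arrive at
\[
s_t \leq C \sqrt{pt} + C \left( \ln J + J (p/L)^{1/9} \right) s_L,
\]
with $C$ independent of $J$. Fix first $J$, and then $C_1 \geq J$, so large that the coefficient of $s_L$ is at most $\sqrt{J}/2$ whenever $t \geq C_1 p$. For such $t$ we have $L \leq 2t/J < t$, and so
\[
\frac{s_t}{\sqrt{pt}} \leq C + \frac{1}{\sqrt{2}} \, \frac{s_L}{\sqrt{pL}}.
\]
For $t < C_1 p$, the left-hand side is at most $\sqrt{C_1}$. By induction $s_t \leq C \sqrt{pt}$, and then \eqref{Eq:Implication} gives $\norm{E_m}_p \leq C (p/m)^{1/3}$.

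The last step is a splitting familiar from error estimates for parabolic equations with non-smooth data (Chapter 3 of \cite{Thomee}). We may assume $m \geq p$. For $t = \lfloor m/2 \rfloor$,
\[
E_m = M^{m-t} E_t + (E_t')^* M^t + (E_t')^* E_t.
\]
By \eqref{Eq:Smoothed} and independence, $\norm{E_m}_p \leq C \sqrt{p/m} + C (p/m)^{2/3} \leq C \sqrt{p/m}$.
\end{proof}

It remains to include the bounded operators $V_\alpha$. We do this by integration by parts and Gr\"onwall's inequality, in the manner of \cite{BFGY,Komagorov}.

\begin{proof}[Proof of Theorem~\ref{Thm:Sum}]
Take an independent word of length $Nn$. For $s \in (\frac{k-1}{Nn}, \frac{k}{Nn}]$, let $A_{\alpha(s)}$ be its $k$'th letter, and let $\xi^\alpha(s) = \xi_k^\alpha$. Let $U_0(t,s)$ be the propagator of $u'(s) = -N H_{\alpha(s)} u(s)$, and $U(t)$ that of $u'(s) = -N A_{\alpha(s)} u(s)$ from time $0$. Both are finite products of exponentials, and $\norm{U(t)} \leq e^{Nb}$. Denote $\Lambda(t,s) = U_0(t,s) - e^{-(t-s)H}$. We claim that for $0 \leq s < t \leq 1$ and $p \geq 2$,
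\begin{equation}
\label{Eq:Lambda}
\norm{\Lambda(t,s)}_p \leq C \sqrt{\frac{p}{n(t-s)}}.
\end{equation}
This is trivial if $Nn(t-s) \leq 4$. Otherwise $U_0(t,s) = \Theta W \Theta'$, where $W$ consists of $k \geq Nn(t-s) - 2$ complete factors, and $\Theta, \Theta'$ have the form $e^{-\tau H_\alpha}$ with $0 \leq \tau \leq 1/n$. Let $v = k/(Nn)$. By the last two results, $\norm{W - e^{-vH}}_p \leq C \sqrt{p/k}$. Since $\norm{H_\alpha e^{-vH}} \leq C/v$, each of the operators
\[
(\Theta - 1) e^{-vH}, \qquad e^{-vH} (\Theta' - 1), \qquad e^{-vH} - e^{-(t-s)H}
\]
has norm at most $C/k$. This proves \eqref{Eq:Lambda}.

Let $V = \sum_\alpha V_\alpha$, $P(t) = e^{-t(H+V)}$, and $V(s) = N V_{\alpha(s)} = V + N \sum_\alpha \xi^\alpha(s) V_\alpha$. Subtracting the Duhamel formulas for $U$ and $P$,
\[
\begin{split}
U(t) - P(t) & = \Lambda(t,0) - \int_0^t \Lambda(t,s) V(s) U(s) \,ds - N \sum_\alpha \int_0^t \xi^\alpha(s) f_\alpha(s) \,ds \\
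&\quad - \int_0^t e^{-(t-s)H} V(s) \bigl( U(s) - P(s) \bigr) \,ds,
\end{split}
\]
where $f_\alpha(s) = e^{-(t-s)H} V_\alpha P(s)$. As a bounded perturbation of a self-adjoint semigroup, $P$ is analytic, with $\norm{P'(s)} \leq C/s$ for $s \leq 1$. So $\norm{f_\alpha(s)} \leq C$ and $\norm{f_\alpha'(s)} \leq C/\min(s, t-s)$. By Hoeffding's inequality, the integral of $\xi^\alpha$ over an interval of length $\tau$ has $L^p$ norm at most $C \sqrt{p \tau/n}$. Integrate by parts, using the primitive of $\xi^\alpha$ which vanishes at $0$ on $[0, t/2]$, and the one which vanishes at $t$ on $[t/2, t]$. This gives $\| \int_0^t \xi^\alpha f_\alpha \|_p \leq C \sqrt{p/n}$. Together with \eqref{Eq:Lambda},
\[
\norm{U(t) - P(t)}_p \leq C \sqrt{\frac{p}{nt}} + C \int_0^t \norm{U(s) - P(s)}_p \,ds.
\]
By Gr\"onwall's inequality, $\norm{U(t) - P(t)}_p \leq C \sqrt{p/n}$ for $\frac{1}{3} \leq t \leq 1$.

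For an independent word $w'$ of length $k$, the product $F(w')$ has the law of $U(k/(Nn))$. If $w$ is uniform in $\mc{W}_n^{(N)}$, we apply this and Lemma~\ref{Lemma:Halves} to each of its halves, and obtain
\[
\norm{F(w) - P(1)}_p \leq C \sqrt{p/n} \quad \text{for all } p \geq 2.
\]
Markov's inequality, with $p$ a small multiple of $r^2$, gives the result for large $r$. For bounded $r$ it holds after decreasing $c$.
\end{proof}

\begin{Example}
Neither the scale $1/\sqrt{n}$ nor the Gaussian decay in Theorem~\ref{Thm:Sum} can be improved. Let $A$ and $B$ be the $3 \times 3$ matrix units in positions $(1,2)$ and $(2,3)$. The $(1,3)$ entry of $n^2 F(w)$ counts the pairs in which an $A$ precedes a $B$. This is the Mann--Whitney statistic, which is asymptotically normal with mean $n^2/2$ and variance $n^2 (2n+1)/12$ \cite{MW}. The $(1,3)$ entry of $e^{-(A+B)}$ is $1/2$.
\end{Example}

In contrast, Theorem~\ref{Thm:Main} does not extend to all alphabets. For $w \in \mc{W}_n^{(N)}$, define $\Delta(w)$ as the supremum of $\| F(w) - \exp(-\sum_\alpha A_\alpha^{(n)}) \|$ over all self-adjoint $A_1, \ldots, A_N \geq 0$.

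\begin{Prop}
\label{Prop:Many}
Fix $N$ with $\ln N > 42$. For some $c > 0$, the proportion of words $w \in \mc{W}_n^{(N)}$ with $\Delta(w) \geq c \, n^{-21/\ln N}$ tends to $1$.
\end{Prop}

\begin{proof}
Let $m = Nn$ and $k = \lceil 5 \ln m/\ln N \rceil$. Consider two different windows of $k$ consecutive positions. Revealing their letters from left to right, we see that they carry the same subword with probability at most $(n/(m - 2k))^k \leq 2 m^{-5}$, for large $m$. So we may assume that all the subwords of $w$ of length $k$ are distinct.

Form a graph with vertices $x_s$ and $y_s$, for all words $s$ of length at most $k$. If $s$ is shorter than $k$, join $x_s$ to $x_{s\alpha}$, and $y_{\alpha s}$ to $y_s$, by edges labeled with the letter $\alpha$. For each subword $s \alpha s'$ of $w$ with $s, s'$ of length $k$, join $x_s$ to $y_{s'}$ by a \emph{bridge} labeled $\alpha$. The bridges form a matching, and every vertex meets at most two edges labeled $\alpha$. So the adjacency matrix $\Omega_\alpha$ of these edges has norm at most $2$.

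Add two more basis vectors $u$ and $v$. Let $T_\alpha$ be the symmetric matrix which equals $\frac{1}{2} + \frac{1}{8} \Omega_\alpha$ on the graph, has diagonal entries $1 - 1/m$ at $u$ and $v$, has entries $1/(2 \sqrt{m})$ at $(u, x_\emptyset)$ and $(v, y_\emptyset)$, and is zero elsewhere. The graph block lies between $\frac{1}{4}$ and $\frac{3}{4}$, and a computation with $2 \times 2$ determinants shows that $0 < T_\alpha \leq 1$. Thus $T_\alpha = e^{-A_\alpha/n}$ with $A_\alpha \geq 0$.

All the entries are non-negative, so $\ip{W_m u}{v}$ is a sum of non-negative weights of paths. Keep only the paths which wait at $u$, step to $x_\emptyset$, follow the next $2k+1$ letters of $w$ across a bridge to $y_\emptyset$, step to $v$, and stay there. We get
\[
\ip{W_m u}{v} \geq (m - 2k - 2) \left( 1 - \frac{1}{m} \right)^m \frac{8^{-2k-1}}{4m} \geq c \, m^{-21/\ln N}.
\]
On the other hand, write $M = M_0 + M_1$, where $M_1$ contains the bridges. Then $M_0$ is a contraction, and each $M_0^j u$ lies in the span of $u$ and the $x_s$. By symmetry, its coordinates at the $N^k$ leaves $x_s$ are equal, and so are at most $N^{-k/2} \leq m^{-5/2}$. There are at most $m$ bridges, so $\|M_1 M_0^j u\| \leq m^{-2}$. Therefore
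\[
\ip{M^m u}{v} = \sum_{j=1}^m \ip{M^{m-j} M_1 M_0^{j-1} u}{v} \leq \frac{1}{m}.
\]
By \eqref{Eq:Power}, $\Delta(w) \geq c \, m^{-21/\ln N} - 2/m$, which gives the result.
\end{proof}

We have made no attempt to optimize the constants in this proposition, and we do not know whether the rate in Theorem~\ref{Thm:Main} persists for three operators.

\begin{thebibliography}{99}

\bibitem{AN} M.~Anshelevich and A.~Nguyen, \emph{Convergence of permuted products of exponentials}, arXiv:2504.02681.

\bibitem{AP} M.~Anshelevich and A.~Pritchett, \emph{The concentration of the product of exponentials around the exponential of the sum}, Amer. Math. Monthly \textbf{130} (2023), 503--514; arXiv:2207.00613.

\bibitem{Bonami} A.~Bonami, \emph{\'Etude des coefficients de Fourier des fonctions de $L^p(G)$}, Ann. Inst. Fourier \textbf{20} (1970), 335--402.

\bibitem{BFGY} D.~Burgarth, P.~Facchi, G.~Gramegna, and K.~Yuasa, \emph{One bound to rule them all: from Adiabatic to Zeno}, arXiv:2111.08961.

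\bibitem{CHKT} C.-F.~Chen, H.-Y.~Huang, R.~Kueng, and J.~A.~Tropp, \emph{Concentration for random product formulas}, PRX Quantum \textbf{2} (2021), 040305.

\bibitem{PKL} V.~H.~de la Pe\~na, M.~J.~Klass, and T.~L.~Lai, \emph{Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws}, Ann. Probab. \textbf{32} (2004), 1902--1933.

\bibitem{DD} M.~Derezi\'nski and X.~Dong, \emph{Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size}, arXiv:2604.09909; see also arXiv:2606.29593.

\bibitem{DS} S.~V.~Dzhenzher and V.~Zh.~Sakbaev, \emph{The strong law of large numbers for random semigroups with unbounded generators on uniformly smooth Banach spaces}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. (2026), doi:10.1142/S0219025726500049.

\bibitem{HW} A.~Henriksen and R.~Ward, \emph{Concentration inequalities for random matrix products}, Linear Algebra Appl. \textbf{594} (2020), 81--94.

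\bibitem{HNTW} D.~Huang, J.~Niles-Weed, J.~A.~Tropp, and R.~Ward, \emph{Matrix concentration for products}, Found. Comput. Math. \textbf{22} (2022), 1767--1799.

\bibitem{IT} T.~Ichinose and Hideo Tamura, \emph{The norm convergence of the Trotter--Kato product formula with error bound}, Comm. Math. Phys. \textbf{217} (2001), 489--502.

\bibitem{ITTZ} T.~Ichinose, Hideo Tamura, Hiroshi Tamura, and V.~A.~Zagrebnov, \emph{Note on the paper ``The norm convergence of the Trotter--Kato product formula with error bound'' by Ichinose and Tamura}, Comm. Math. Phys. \textbf{221} (2001), 499--510.

\bibitem{KMS} T.~Kathuria, S.~Mukherjee, and N.~Srivastava, \emph{On concentration inequalities for random matrix products}, arXiv:2003.06319.

\bibitem{Kato} T.~Kato, \emph{Trotter's product formula for an arbitrary pair of self-adjoint contraction semigroups}, Topics in Functional Analysis, Academic Press, 1978, 185--195.

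\bibitem{Komagorov} A.~E.~Komagorov, \emph{Strong law of large numbers for random semigroups in norm topology}, arXiv:2610.41346.

\bibitem{Krengel} U.~Krengel, \emph{Ergodic Theorems}, de Gruyter, 1985.

\bibitem{Kurtz} T.~G.~Kurtz, \emph{A random Trotter product formula}, Proc. Amer. Math. Soc. \textbf{35} (1972), 147--154.

\bibitem{Lapidus} M.~L.~Lapidus, \emph{Generalization of the Trotter--Lie formula}, Integral Equations Operator Theory \textbf{4} (1981), 366--415.

\bibitem{MW} H.~B.~Mann and D.~R.~Whitney, \emph{On a test of whether one of two random variables is stochastically larger than the other}, Ann. Math. Statist. \textbf{18} (1947), 50--60.

\bibitem{Pinelis} I.~Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab. \textbf{22} (1994), 1679--1706.

\bibitem{Simon} B.~Simon, \emph{A canonical decomposition for quadratic forms with applications to monotone convergence theorems}, J. Funct. Anal. \textbf{28} (1978), 377--385.

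\bibitem{Thomee} V.~Thom\'ee, \emph{Galerkin Finite Element Methods for Parabolic Problems}, 2nd ed., Springer, 2006.

\end{thebibliography}

\end{document}
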